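# The limit law of the condition number in sampled two-stage stochastic optimization

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 90C31, 60F05, 60G55.

*Key words and phrases.* Two-stage linear-quadratic problems, conditioning, sample average approximation, determinantal point process, simple recourse.

## Abstract

We determine the asymptotic distribution of the condition number of Emich, Henrion and Römisch for two-stage problems with $N$ independently sampled scenarios. The recourse is linear, or regularized by a quadratic term of weight $\tau_N\to0$. We assume a bounded dual feasible set, a nondegenerate solution of the true problem, finite moments of the technology matrix, and a regular conditional density of the right-hand side under which every dual vertex can be optimal.

If $N\tau_N$ has a finite limit and the sampled solution is unique with probability tending to one, the critical scenarios converge to the union of a determinantal point process and an independent Poisson process. The condition number then has an explicit limit law and is asymptotically independent of the sampling error. The second moment of this law is bounded by an explicit multiple of the trace of the inverse Hessian of the true problem. If $N\tau_N\to\infty$, the condition number multiplied by $\sqrt{N\tau_N}$ converges to an explicit constant.

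## 1 Introduction

A bound on a condition number that covers all data is often dictated by a few exceptional instances. Numerical analysis therefore also asks how the condition number of a random instance is distributed. Edelman's law for Gaussian matrices [7] is the model result, and [3] surveys its counterparts in optimization. In stochastic optimization this question needs no artificial input model, because the problems that are actually solved are commonly generated by sampling.

Let $X\subseteq\mathbb R^m$ be a polyhedron and $Z\subset\mathbb R^k$ a polytope, both nonempty. Let $C$ be a symmetric positive semidefinite matrix and $B$ a symmetric positive definite one. For $\tau\ge0$ put
$$
\theta_\tau(v)=\max_{z\in Z}\Big\{\langle z,v\rangle-\frac\tau2\langle z,Bz\rangle\Big\}. \tag{1}
$$
If $Z=\{z\mid W^\top z\le q\}$, then $\theta_0(v)$ is the linear recourse cost $\min\{\langle q,y\rangle\mid Wy=v,\ y\ge0\}$. For $\tau>0$, the equation $Wy=v$ is replaced by a quadratic penalty with parameter $\tau^{-1}$. The *true problem* is
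$$
\min_{x\in X}\ f(x):=\langle c,x\rangle+\tfrac12\langle x,Cx\rangle+\mathbb E\,\theta_0\big(h(\xi)-T(\xi)x\big), \tag{2}
$$
where $h$ and $T$ are affine functions of a random vector $\xi$. For independent copies $p=(\xi^1,\dots,\xi^N)$ of $\xi$ and a number $\tau=\tau_N\ge0$, the *sampled problem* is
$$
\min_{x\in X}\ \Psi(x,p):=\langle c,x\rangle+\tfrac12\langle x,Cx\rangle+\frac1N\sum_{i=1}^N\theta_\tau\big(h(\xi^i)-T(\xi^i)x\big). \tag{3}
$$

Emich, Henrion and Römisch [8] defined the condition number $\kappa_N$ of such a problem as the Lipschitz modulus of its solution mapping with respect to $p$. Their explicit upper estimate concerns simple recourse with a constant surjective $T$, $B=I$ and $C=\sigma I$. It requires $\tau\sigma$ to exceed a threshold depending on the solution, which excludes linear problems. Their closing discussion raises the dependence on $N$ without determining it. A different condition measure, based on large deviations for finitely supported distributions, is due to Shapiro, Homem-de-Mello and Kim [19]. For general parametric quadratic programs, computing the Lipschitz constant of the solution mapping is APX-hard [13].

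Our aim is to find the law of $\kappa_N$ as $N\to\infty$ and $\tau_N\to0$, with all dimensions fixed. We work under the density and nondegeneracy assumptions (A1)–(A3) of Section 3. The answer depends on $N\tau_N$.

Suppose that $N\tau_N\to\lambda<\infty$, which includes linear recourse, and that (3) is uniquely solvable with probability tending to one. Then $\kappa_N$ is governed by the few *critical* scenarios, at which $\theta_\tau$ is not locally affine. Their technology matrices and dual edges converge in total variation to a determinantal process, whose kernel is given by the inverse Hessian of (2), together with an independent Poisson process of intensity proportional to $\lambda$ (Theorem 5.1). This gives the limit law of $\kappa_N$. Its second moment has a bound that involves no inverse of a basis matrix (Proposition 4.2).

If $N\tau_N\to\infty$, then $\sqrt{N\tau_N}\,\kappa_N$ converges to an explicit constant (Theorem 5.2). Neither theorem requires $T$ to be surjective or $C$ to be definite, and $T$ may be constant or random.

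The closest earlier results concern quantile regression, that is, $k=1$, $C=0$, $\tau=0$ and $X=\mathbb R^m$. Koenker and Bassett [11] expressed the distribution of the solution as a sum over optimal bases, and our proof starts from the same idea. Knight [10] obtained the limit law of the design points in the optimal basis, so the squared-determinant law is known in that case. Splitting a determinant-weighted sample into a determinantal and an independent part, and computing expected inverses through adjugates, are techniques from volume sampling [5, 6]. Critical scenarios of two-stage linear programs are counted in [4], and the asymptotic normality of sampled solutions is classical [9].

Two difficulties arise in the general model. First, the solution depends on the sample, so the scenarios near it are not typical ones. Second, for constant $T$ the sampled gradient may be confined to a lattice, where a Gaussian density approximation fails. We show that the lattice leaves no trace in the limit.

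## 2 Basic concepts and notation

Vector norms are Euclidean and matrix norms are spectral. Let $S_N(p)$ be the solution set of (3). If $S_N(p)=\{x_N\}$, the condition number is
$$
\kappa_N:=\operatorname{lip}S_N(p,x_N),
$$
the graphical modulus of [16, Chapter 9]. For a mapping that is single-valued and continuous near $p$, this is the usual local Lipschitz modulus. For a continuously differentiable mapping, it is the norm of the derivative. Random objects may be defined arbitrarily on events whose probability tends to zero.

For a face $F$ of $Z$, let $\mathcal K_F$ be the normal cone to $Z$ at the relative interior points of $F$. A point $z\in Z$ is a maximizer in (1) if and only if $v-\tau Bz\in N_Z(z)$. Hence the *regions*
$$
R_F:=\tau BF+\mathcal K_F
$$
cover $\mathbb R^k$. In the interior of the region of a vertex, that vertex is the only maximizer.

We write each edge as $e=[z_e,z_e+d_e]$ and put $\beta_e=\langle d_e,Bd_e\rangle$. The cone $\mathcal K_e\subseteq d_e^\perp$ is the common facet of the normal cones at the endpoints of $e$. Integrals over it refer to $(k-1)$-dimensional measure.

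Let $\nu$ be a finite measure, and write $\nu(g)=\int g\,d\nu$. A finite point process has *density* $j$ if its law on configurations $\omega=(\omega_1,\dots,\omega_n)$ is $j(\omega)\,\nu^{\otimes n}(d\omega)/n!$. The Poisson process with intensity $g\nu$ has density $e^{-\nu(g)}\prod_i g(\omega_i)$. A process is *determinantal* with a finite-rank kernel $\mathsf K$ if $\mathbb E\prod_i g(\omega_i)=\det(I+(g-1)\mathsf K)$ on $L^2(\nu)$ for all measurable $g$ with values in $[0,1]$.

## 3 The sampled problem and its regular solutions

We abbreviate $T=T(\xi)$, $h=h(\xi)$, $T_i=T(\xi^i)$, $h_i=h(\xi^i)$ and $\lambda_N=N\tau_N$. Throughout, $\tau_N\to0$ and the following assumptions hold.

- **(A1)** $\|T\|$ has finite moments of all orders. Given $T$, the vector $h$ has a continuous density satisfying $\rho(h\mid T)\le K_0(1+\|h\|)^{-k-2}$ for a constant $K_0$.
- **(A2)** Problem (2) has a solution $x^*$ with $-\nabla f(x^*)\in\operatorname{ri}N_X(x^*)$. The matrix $\nabla^2f(x^*)$ is positive definite on the subspace $X_0$ parallel to the smallest face of $X$ containing $x^*$.
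- **(A3)** For almost every $T$, each vertex of $Z$ maximizes $\langle z,h-Tx^*\rangle$ with positive conditional probability.

The derivatives in (A2) exist by Lemma 3.1, and conditions for strong convexity of expected recourse costs are given in [18]. Assumption (A3) holds if $\rho(Tx^*\mid T)>0$ almost surely. Where stated, we also assume:

- **(A4)** The probability that (3) has more than one solution tends to zero.

This is automatic if $C$ is positive definite. With the other data fixed, it also holds for almost every $c$. Indeed, the solution set is the superdifferential of the optimal value, which is a concave function of $c$, and Fubini's theorem applies.

Define
$$
r_e(T,x):=\|d_e\|^{-1}\int_{\mathcal K_e}\rho(Tx+w\mid T)\,dw .
$$

**Lemma 3.1.** *Under (A1), $f$ is twice continuously differentiable, and*
$$
\nabla^2f(x)=C+\sum_e\mathbb E\big[r_e(T,x)\,T^\top d_ed_e^\top T\big]. \tag{4}
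$$
*Given $T$, the vector $v=h-Tx$ has the following properties, with constants independent of $T$, $x$ and $\tau$.*

1. *It lies within distance $\delta$ of the boundary of some region with probability $O(\delta)$.*
2. *It lies in a region $R_F$ with $\dim F\ge2$ with probability $O(\tau^2)$.*
3. *The maximizers defining $\theta_\tau(v)$ and $\theta_0(v)$ differ with probability $O(\tau)$.*
4. *$\mathbb P(v\in R_e\mid T)=\tau\beta_e\,(r_e(T,x^*)+o(1))$ as $(x,\tau)\to(x^*,0)$. The factor in parentheses is bounded uniformly in $T$.*

*Proof.* The integrals of $\rho(\cdot\mid T)$ over affine subspaces are uniformly bounded. Hence a slab of width $\delta$ has probability $O(\delta)$. The intersection of two such slabs with fixed independent normals has probability $O(\delta^2)$.

The boundaries of the regions lie in a bounded number of hyperplanes, which gives 1. On $R_F$ we have $\langle d_e,v\rangle=O(\tau)$ for every edge $e$ of $F$, which gives 2. In 3, the maximizers agree once the distance from $v$ to all cones $\mathcal K_e$ exceeds $\tau\max_{z\in Z}\|Bz\|$. For 4, substitute $v=\tau B(z_e+td_e)+w$ with $t\in[0,1]$ and $w\in\mathcal K_e$. The Jacobian is $\tau\beta_e/\|d_e\|$, and dominated convergence applies.

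The gradient of $\theta_0$ jumps by $d_e$ across $\mathcal K_e$. Its distributional Hessian is therefore the sum over $e$ of $d_ed_e^\top/\|d_e\|$ times surface measure on $\mathcal K_e$. Convolving with $\rho(\cdot\mid T)$ and averaging over $T$ gives (4). Continuity follows by dominated convergence. □

**Lemma 3.2.** *With probability tending to one, $S_N$ is nonempty-valued near $p$ and agrees there with the solution mapping obtained by replacing $X$ with $x^*+X_0$.*

*Proof.* Consider finite convex functions that differ from $f$ by less than $\delta$ on the closed unit ball around $x^*$. As $\delta\to0$, their minimizers on $x^*+X_0$ exist and tend to $x^*$. The subgradients at these points tend to $\nabla f(x^*)$ by [15, Theorem 24.5].

At each such point, one subgradient lies in $X_0^\perp=\operatorname{span}N_X(x^*)$. For small $\delta$, its negative lies in $\operatorname{ri}N_X(x^*)$. Thus the point is a minimizer on $X$, and every minimizer on $X$ belongs to $x^*+X_0$. The two sets of minimizers therefore coincide.

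Since $\theta_\tau-\theta_0=O(\tau)$, the law of large numbers gives $\Psi(\cdot,p)\to f$ uniformly on compact sets, almost surely. Closeness to $f$ persists under small changes of $p$. □

From now on we work on $x^*+X_0$. First-stage gradients, such as $T^\top z$ and $c+Cx$, are projected orthogonally onto $X_0$. Hessians, their inverses and their determinants are taken on $X_0$.

A *mark* is a pair $(T,e)$. On the space of marks we define a finite measure and three functions:
$$
\nu(dT\times\{e\})=r_e(T,x^*)\,\mathbb P(T(\xi)\in dT),
$$
$$
a=T^\top d_e,\qquad \beta=\beta_e,\qquad b=\big\|\nabla_\xi\langle d_e,h(\xi)-T(\xi)x^*\rangle\big\| .
$$
By (4), the Hessian of the true problem is
$$
G=C+H,\qquad H:=\int aa^\top d\nu .
$$
Let $Y=T^\top z$, where $z$ is the almost surely unique maximizer defining $\theta_0(h-Tx^*)$. Its mean is $\bar y:=c+Cx^*$. We denote its covariance by $\Sigma$.

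For a configuration $\omega$ of $n\ge0$ marks and for $\lambda\ge0$, put $A=(a_1,\dots,a_n)$ and
$$
L_\lambda(\omega)=\begin{pmatrix}C&-A\\ A^\top&\lambda\operatorname{diag}(\beta_i)\end{pmatrix}.
$$
If this matrix is nonsingular, let
$$
D_\lambda(\omega)=\begin{pmatrix}I&0\end{pmatrix}L_\lambda(\omega)^{-1}\begin{pmatrix}0\\ \operatorname{diag}(b_i)\end{pmatrix},
$$
which has norm zero when $n=0$.

**Definition 3.1.** A point $x\in x^*+X_0$ is a *regular solution* if there are points $z_i\in Z$, an index set $\mathcal I$ and edges $e_i$ $(i\in\mathcal I)$ with the following properties, where $v_i=h_i-T_ix$.

1. $N(c+Cx)=\sum_{i=1}^NT_i^\top z_i$.
2. For $i\notin\mathcal I$, $z_i$ is a vertex and $v_i\in\operatorname{int}R_{z_i}$.
3. For $i\in\mathcal I$, $z_i=z_{e_i}+t_id_{e_i}$ with $0<t_i<1$, and $v_i-\tau Bz_i\in\operatorname{ri}\mathcal K_{e_i}$.
4. $L_{\lambda_N}(\Xi_N)$ is nonsingular, where $\Xi_N:=((T_i,e_i))_{i\in\mathcal I}$.

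Such a point satisfies the optimality conditions. The set $\mathcal I$ consists exactly of its critical scenarios, and the edges are determined by $x$.

Put $u=N(x-x^*)$. Condition 1 and the relations $v_i-\tau Bz_i\perp d_{e_i}$ read
$$
L_{\lambda_N}(\Xi_N)\binom ut=\binom ys, \tag{5}
$$
where
$$
y=\sum_{i\notin\mathcal I}T_i^\top z_i+\sum_{i\in\mathcal I}T_i^\top z_{e_i}-N\bar y,\qquad
s_i=N\langle d_{e_i},h_i-T_ix^*\rangle-\lambda_N\langle d_{e_i},Bz_{e_i}\rangle .
$$

**Proposition 3.1.** *A regular solution $x$ is the only minimizer of $\Psi(\cdot,p)$ on $x^*+X_0$, and the solution mapping is smooth near $p$. Its Lipschitz modulus differs from $\|D_{\lambda_N}(\Xi_N)\|$ by at most a constant times*
$$
\|L_{\lambda_N}(\Xi_N)^{-1}\|\,\big(\|x-x^*\|+N^{-1/2}\big).
$$

*Proof.* Apart from (5), the conditions in Definition 3.1 are open. The implicit function theorem therefore gives regular solutions $x(c',p')$ depending smoothly on $(c',p')$ near $(c,p)$.

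Any solution $x'$ for $(c,p)$ satisfies $\langle c'-c,x(c',p)-x'\rangle\le0$. Taking $c'=c+\varepsilon(x-x')$ and letting $\varepsilon\downarrow0$ gives $x'=x$. This argument applies to regular solutions for any cost vector and any scenarios.

Differentiation in a direction $\dot p=(\dot\xi^i)$ gives $L_{\lambda_N}(\Xi_N)(\dot x,\dot t/N)=(\dot y,\dot s)$, where
$$
\dot y=\frac1N\sum_{i=1}^N\dot T_i^\top z_i,\qquad
\dot s_i=\big\langle\nabla_\xi\langle d_{e_i},h(\xi)-T(\xi)x\rangle,\dot\xi^i\big\rangle .
$$
Here $\|\dot y\|=O(N^{-1/2}\|\dot p\|)$. If we drop $\dot y$ and replace $x$ by $x^*$ in $\dot s$, the resulting operator $\dot p\mapsto\dot x$ has norm $\|D_{\lambda_N}(\Xi_N)\|$. □

## 4 Computation of the limit distribution

We describe the point process that will be the limit of $\Xi_N$.

**Proposition 4.1.** *For $\lambda\ge0$, the function*
$$
j_\lambda(\omega)=e^{-\lambda\nu(\beta)}\,\frac{\det L_\lambda(\omega)}{\det G} \tag{6}
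$$
*is the density of a point process $\Xi^\lambda$. This process is the union of a determinantal process with kernel $\langle a,G^{-1}a'\rangle$ and an independent Poisson process with intensity $\lambda\beta\nu$. For $0\le g\le1$,*
$$
\mathbb E\prod_{\omega_i\in\Xi^\lambda}g(\omega_i)=\frac{\det\big(C+\int g\,aa^\top d\nu\big)}{\det G}\;e^{-\lambda\nu((1-g)\beta)} . \tag{7}
$$

*Proof.* For $\lambda>0$, a Schur complement gives
$$
\det L_\lambda(\omega)=\prod_i(\lambda\beta_i)\,\det\Big(C+\sum_i\frac{a_ia_i^\top}{\lambda\beta_i}\Big). \tag{8}
$$
Write $C=\sum_lc_lc_l^\top$. By the Cauchy–Binet formula,
$$
\det\Big(C+\sum_iw_ia_ia_i^\top\Big)=\sum_{I\subseteq\{1,\dots,n\}}\Delta(\omega_I)\prod_{i\in I}w_i .
$$
Here $\Delta(\omega_I)\ge0$ is the sum of the squared determinants formed from all $a_i$ with $i\in I$ and from a subset of the $c_l$. Consequently
$$
\det L_\lambda(\omega)=\sum_I\Delta(\omega_I)\prod_{i\notin I}\lambda\beta_i , \tag{9}
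$$
and this extends to $\lambda=0$ by continuity. The integral form of the Cauchy–Binet formula gives
$$
\sum_n\frac1{n!}\int\Delta(\omega)\prod_ig(\omega_i)\,d\nu^{\otimes n}=\det\Big(C+\int g\,aa^\top d\nu\Big).
$$
Thus $\Delta/\det G$ is a probability density with generating functional $\det(I+G^{-1}\int(g-1)aa^\top d\nu)$. This is the stated determinantal process. By (9), $j_\lambda$ is the density of its union with the independent Poisson process. □

In particular, $L_\lambda(\Xi^\lambda)$ is almost surely nonsingular. Taking $g$ constant in (7) shows that the number of points is a sum of independent variables. One is Poisson with mean $\lambda\nu(\beta)$. The others are Bernoulli, with the eigenvalues of $G^{-1}H$ as parameters.

The determinant in (6) gives little weight to nearly singular configurations. The next result quantifies this.

**Proposition 4.2.** *For every $\lambda\ge0$,*
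$$
\mathbb E\,\|D_\lambda(\Xi^\lambda)\|^2\le\min\Big\{\nu(b^2),\ \frac1\lambda\max_e\frac{b_e^2}{\beta_e}\Big\}\operatorname{tr}G^{-1},
$$
*where the second entry is omitted for $\lambda=0$.*

*Proof.* Let $\lambda>0$ and $M=\lambda C+\sum_ia_ia_i^\top/\beta_i$. Write $\mathbb E_0$ for expectation under the Poisson process with intensity $\lambda\beta\nu$. By (8), the law of $\Xi^\lambda$ has density $\det M/\det(\lambda G)$ relative to that process.

Apply the normalization in Proposition 4.1 with $C+ww^\top/\lambda$ in place of $C$. It gives $\mathbb E_0\det(M+ww^\top)=\det(\lambda G+ww^\top)$ for all $w$, and hence
$$
\mathbb E_0\operatorname{adj}M=\operatorname{adj}(\lambda G). \tag{10}
$$
Block elimination shows that $D=D_\lambda$ has the columns $b_i\beta_i^{-1}M^{-1}a_i$. Therefore $DD^\top\preceq\max_e(b_e^2/\beta_e)\,M^{-1}$, and (10) gives the second bound.

For the first bound, put $P_i=\operatorname{adj}(M-a_ia_i^\top/\beta_i)\succeq0$. Then $(\operatorname{adj}M)a_i=P_ia_i$ and $\det M\ge\langle a_i,P_ia_i\rangle/\beta_i$. Whenever $\det M>0$, it follows that
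$$
\det M\cdot DD^\top=\sum_i\frac{b_i^2\,P_ia_ia_i^\top P_i}{\beta_i^2\det M}\preceq\sum_i\frac{b_i^2}{\beta_i}P_i .
$$
By the Mecke formula [12, Theorem 4.1] and (10), the Poisson expectation of the right-hand side is $\lambda\nu(b^2)\operatorname{adj}(\lambda G)$. Thus $\mathbb E\,DD^\top\preceq\nu(b^2)G^{-1}$, and we take traces.

As $\lambda\downarrow0$, the Poisson part is empty with probability tending to one, and $D_\lambda(\Xi^0)\to D_0(\Xi^0)$. Fatou's lemma gives the case $\lambda=0$. □

## 5 Limit theorems for the condition number

### 5.1 The case of a finite limit of $N\tau_N$

The vector $y$ in (5) need not have a density, so we first identify the set in which it takes its values. By (A3), the support of $Y$ is the closure of
$$
\{T^\top z\mid T\in\operatorname{supp}T(\xi),\ z\text{ a vertex of }Z\}.
$$
Fix a point $y_0$ of this support, and let $\Gamma$ be the closed additive group generated by $\operatorname{supp}Y-y_0$. Put
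$$
V=\operatorname{span}\Gamma,\qquad \ell=\dim V,\qquad U=G^{-1}V .
$$
For $T$ in its support, every edge vector $a=T^\top d_e$ belongs to $\Gamma$. In particular, the range of $H$ lies in $V$, so that
$$
u\in U\iff Cu\in V. \tag{11}
$$
Let $\gamma$ be the Haar measure on $\Gamma$ whose mass on large balls is asymptotic to their volume in $V$. Let $\varphi$ be the density on $V$ of the centred Gaussian law with covariance $\Sigma$. For $\ell=0$, volume means unit mass and $\varphi=1$.

The following version of Stone's local limit theorem [20] is proved in the Appendix.

**Lemma 5.1.** *Let $\mu_N$ be laws on $y_0+\Gamma$ with bounded third absolute moments that converge weakly to the law of $Y$. Let $\Upsilon_N$ be a sum of $n_N\to\infty$ independent vectors with law $\mu_N$.*

1. *For large $N$, every ball of radius $\varrho\ge1$ contains $\Upsilon_N$ with probability $O(\varrho^\ell n_N^{-\ell/2})$, uniformly in the ball.*
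2. *Let $y_N\in n_Ny_0+V$ be such that $w_N=(y_N-\mathbb E\Upsilon_N)/\sqrt{n_N}$ is bounded. Then, uniformly over convex Borel sets $\mathcal C$ in a ball of fixed radius around $y_N$,*
$$
n_N^{\ell/2}\,\mathbb P(\Upsilon_N\in\mathcal C)=\varphi(w_N)\,\gamma\big((\mathcal C-n_Ny_0)\cap\Gamma\big)+o(1).
$$

We can now prove the main result.

**Theorem 5.1.** *Assume (A1)–(A4) and $N\tau_N\to\lambda\in[0,\infty)$. With probability tending to one, (3) has a unique solution $x_N$, and this solution is regular. The configuration $\Xi_N$ of its critical scenarios converges to $\Xi^\lambda$ in total variation. Moreover,*
$$
\big(\kappa_N,\ \sqrt N(x_N-x^*)\big)\ \xrightarrow{\ d\ }\ \big(\|D_\lambda(\Xi^\lambda)\|,\ \zeta\big),
$$
*where $\zeta\sim\mathcal N(0,G^{-1}\Sigma G^{-1})$ is independent of $\Xi^\lambda$.*

*Proof.* We bound the probability of each critical configuration from below. These bounds will add up to one, so no other configurations have to be estimated.

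*Step 1: disjoint events.* Let $\omega$ consist of $n$ marks, with $L_{\lambda_N}(\omega)$ nonsingular. Write the last $n$ components of $L_{\lambda_N}(\omega)^{-1}(y,s)$ as
$$
t_i=\langle\eta_i,y\rangle+\langle\alpha_i,s\rangle .
$$
By Fubini's theorem, we can fix $\eta\in X_0$ such that $\eta_i\neq0$ implies $\langle\eta_i,\eta\rangle\ne0$, for all $N$, $n$ and edges and for almost all $(T_1,\dots,T_n)$.

Let $I_i=[0,1)$ if $\langle\eta_i,\eta\rangle\ge0$, and $I_i=(0,1]$ otherwise. Put $\mathbb I=\prod_iI_i$. A *candidate* is a point, with an index set and edges, that satisfies Definition 3.1 with $t\in\mathbb I$ in place of $t\in(0,1)^n$. Every candidate is a minimizer. We claim that almost surely:

(a) there is at most one candidate;

(b) a candidate is regular if it is the only minimizer on $x^*+X_0$.

Given $T_1,\dots,T_N$, the vector $s$ has a density and $y$ has finitely many possible values. Hence, almost surely, $t_i\in\{0,1\}$ occurs only if $\alpha_i=0$, and then $\eta_i\ne0$.

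Replacing $c$ by $c-\varepsilon\eta/N$ adds $\varepsilon\eta$ to $y$. For small $\varepsilon>0$, this moves $t$ into $(0,1)^n$. So each candidate is a limit of regular solutions of the perturbed problems, with the same index set and edges. These are unique by Proposition 3.1, which proves (a).

For (b), suppose that $t_i\in\{0,1\}$ and $\alpha_i=0$. Then $\langle\eta_i,Cu-At\rangle=t_i$ identically in $(u,t)$. Thus $C\eta_i=0$, $\langle a_i,\eta_i\rangle=-1$, and $\langle a_j,\eta_i\rangle=0$ for the other $j\in\mathcal I$.

Move $x$ slightly along $\pm\eta_i$ while keeping all $z_j$ fixed. Stationarity and the conditions for all scenarios $j\ne i$ are preserved. The point $z_i$ is a vertex, and $v_i-\tau Bz_i$ lies in the relative interior of a facet of its normal cone. For one of the two signs, this vector moves into the cone. We obtain further minimizers, which proves (b).

*Step 2: candidates in a small cube.* Fix $\omega=((T_i,e_i))_{i\le n}$, with each $T_i$ in the support of $T$ and with $L_\lambda(\omega)$ nonsingular. Condition on $T(\xi^i)=T_i$ for $i\le n$. Let $\mathcal E_N$ be the event that there is a candidate $x^*+u/N$ with index set $\{1,\dots,n\}$ and edges $e_i$. By (5) and (11), $u\in U$.

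For every continuous $g\ge0$ with compact support in $U$, we shall prove
$$
\liminf_N N^n\,\mathbb E\big[g(u/\sqrt N)\mathbf 1_{\mathcal E_N}\mid T_1,\dots,T_n\big]\ \ge\ j_\lambda(\omega)\prod_{i\le n}r_{e_i}(T_i,x^*)\ \mathbb Eg(\zeta). \tag{12}
$$

Only $u=O(\sqrt N)$ matters, and then $s=O(\sqrt N)$ by (5). Let $w_i$ be the projection of $h_i-T_ix^*$ onto $d_{e_i}^\perp$. We restrict $w_i$ to a compact set $\mathcal W_i\subset\operatorname{ri}\mathcal K_{e_i}$. Under (5), the vector $v_i-\tau Bz_i$ lies in $d_{e_i}^\perp$ and equals $w_i+O(N^{-1/2})$. It therefore lies in $\operatorname{ri}\mathcal K_{e_i}$ for large $N$.

On the event $\{w_i\in\mathcal W_i\}$, the variable $s_i$ has density $(r_i'+o(1))/N$, uniformly in the relevant range, where
$$
r_i'=\|d_{e_i}\|^{-1}\int_{\mathcal W_i}\rho(T_ix^*+w\mid T_i)\,dw .
$$

Partition $U$ into half-open cubes $Q$ of side $\varepsilon$, with centres $u_Q$. We keep the $O(N^{\ell/2})$ cubes that meet $\sqrt N\operatorname{supp}g$. Let $\Omega_Q$ be the set of scenarios for which $h-Tx$ stays in the interior of a single vertex region as $x$ ranges over $x^*+Q/N$. By Lemma 3.1, uniformly in $Q$,
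$$
\mathbb P(\xi\notin\Omega_Q)\le\big(\lambda\nu(\beta)+K\varepsilon+o(1)\big)/N ,
$$
with $K$ independent of $\varepsilon$. Thus all $\xi^j$ with $j>n$ lie in $\Omega_Q$ with probability at least $e^{-\lambda\nu(\beta)-K\varepsilon}-o(1)$.

Condition on this event as well. The vectors $T_j^\top z_j$, $j>n$, are then independent and identically distributed, and their laws satisfy the hypotheses of Lemma 5.1 along any sequence of cubes. Their mean is
$$
\bar y-Hu_Q/N+o(N^{-1/2}).
$$
Without the conditioning and with $\tau=0$, this is (4). The two modifications concern events of probability $O(1/N)$, so they change the mean by $O(N^{-2/3})$, by Hölder's inequality.

It follows that $y$ has mean $-Hu_Q+o(\sqrt N)$. It is independent of $h_1,\dots,h_n$ and takes values in the coset $N(y_0-\bar y)+\Gamma$. Let $\gamma_N$ be the translate of $\gamma$ to this coset.

Given $s$, we obtain a candidate with $u\in Q$ whenever $y$ belongs to
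$$
\mathcal C(s,Q)=\{y\in V\mid L_{\lambda_N}(\omega)^{-1}(y,s)\in Q\times\mathbb I\}.
$$
This set is convex and lies within bounded distance of $Cu_Q$. It is empty unless $s$ lies within bounded distance of $A^\top u_Q$. Since $C+H=G$, Lemma 5.1 gives
$$
\mathbb P\big(y\in\mathcal C(s,Q)\big)=N^{-\ell/2}\Big(\varphi(Gu_Q/\sqrt N)\,\gamma_N(\mathcal C(s,Q))+o(1)\Big),
$$
uniformly in $s$ and $Q$.

Integrate over $s$ and sum over $Q$, using (a). Each of the $O(N^{\ell/2})$ cubes contributes an error $o(N^{-\ell/2})$. Put $\psi(u)=g(u)\varphi(Gu)$, and let $\mathcal M_N$ be the image of $\gamma_N(dy)\,ds$ under $L_{\lambda_N}(\omega)^{-1}$. Since $\psi$ is uniformly continuous, the expression under the lower limit in (12) is at least
$$
e^{-\lambda\nu(\beta)-K\varepsilon}\prod_ir_i'\cdot\mathcal J_N-o(1),\qquad
\mathcal J_N:=N^{-\ell/2}\int\psi(u/\sqrt N)\,\mathbf 1_{\mathbb I}(t)\,d\mathcal M_N . \tag{13}
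$$

*Step 3: the group $\Gamma$ drops out.* Increasing $t_i$ by one translates $s$ and changes $y$ by $-a_i\in\Gamma$. Hence $\mathcal M_N$ is invariant under integer translations of $t$. Moreover, the integer translates of $\mathbb I$ tile $\mathbb R^n$. The same mechanism underlies the partition of unity formed by box splines [1].

Let $[t]\in\mathbb Z^n$ be defined by $t\in[t]+\mathbb I$. Choose a continuous $\chi\ge0$ on $\mathbb R^n$ with compact support and integral one. By invariance,
$$
\mathcal J_N\cdot N^{-n/2}\sum_{l\in\mathbb Z^n}\chi(l/\sqrt N)=N^{-(\ell+n)/2}\int\psi(u/\sqrt N)\,\chi([t]/\sqrt N)\,d\mathcal M_N .
$$
The factor multiplying $\mathcal J_N$ tends to one. After rescaling by $\sqrt N$, the measure $\gamma_N(dy)\,ds$ converges vaguely to Lebesgue measure on $V\times\mathbb R^n$. The rescaled integrands converge uniformly and have a common compact support. Therefore
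$$
\mathcal J_N\to|\det L'|\int_U\psi\,du=\frac{|\det L'|}{|\det G'|}\,\mathbb Eg(\zeta).
$$
Here $L':U\times\mathbb R^n\to V\times\mathbb R^n$ and $G':U\to V$ are the restrictions of $L_\lambda(\omega)$ and $G$.

The maps $L_\lambda(\omega)$ and $G$ induce the same map $X_0/U\to X_0/V$, since $H$ has range in $V$. So the last ratio of determinants equals $\det L_\lambda(\omega)/\det G$. Letting $\varepsilon\downarrow0$ and exhausting $\operatorname{ri}\mathcal K_{e_i}$ by the sets $\mathcal W_i$ in (13) proves (12).

*Step 4: conclusion.* There are $\binom Nn\sim N^n/n!$ index sets of size $n$. Consider the subprobability density of the marks of the candidate, with the law of $T$ times counting measure on the edges as reference measure. By (a) and by (12) with $g\uparrow1$, its lower limit is almost everywhere at least the density of $\Xi^\lambda$.

The latter has total mass one by Proposition 4.1. Scheffé's argument now shows that a candidate exists with probability tending to one and that its marks converge in total variation. By (b), (A4) and Lemma 3.2, the candidate is regular and is the unique solution of (3), with probability tending to one.

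Integrating (12) over a measurable set $\mathcal A$ of configurations gives, by Fatou's lemma,
$$
\liminf_N\mathbb E\big[\mathbf 1_{\mathcal A}(\Xi_N)\,g(\sqrt N(x_N-x^*))\big]\ge\mathbb P(\Xi^\lambda\in\mathcal A)\,\mathbb Eg(\zeta).
$$
Since $\mathbb P(\Xi_N\in\mathcal A)\to\mathbb P(\Xi^\lambda\in\mathcal A)$, this gives the asserted joint limit with $\|D_\lambda(\Xi_N)\|$ in place of $\kappa_N$.

Finally, $L_{\lambda_N}(\omega)^{-1}\to L_\lambda(\omega)^{-1}$ for almost every realization $\omega$ of $\Xi^\lambda$. Convergence in total variation and Proposition 3.1 therefore yield $\kappa_N-\|D_\lambda(\Xi_N)\|\to0$ in probability. □

### 5.2 The case $N\tau_N\to\infty$

Put
$$
J=\int\frac{b^2}{\beta}\,aa^\top d\nu .
$$
In the next theorem, $N\tau_N$ may grow arbitrarily slowly.

**Theorem 5.2.** *Assume (A1)–(A3), $\tau_N\to0$ and $N\tau_N\to\infty$. Then (3) is uniquely solvable with probability tending to one, and*
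$$
\sqrt{N\tau_N}\;\kappa_N\to\|G^{-1}JG^{-1}\|^{1/2}\quad\text{in probability.}
$$

*Proof. Step 1: localization.* Let $x_N$ be any minimizer on $x^*+X_0$. Stationarity and (11) give $x_N\in x^*+U$. Put $\delta_N=N^{-1/2}+\tau$. By Lemma 3.1,
$$
\mathbb E\|\nabla_x\Psi(x,p)-\nabla f(x)\|=O(\delta_N)\quad\text{uniformly in }x .
$$
Choose a basis $(u_j)$ of $X_0$ that is orthonormal for $G$. At the points $x^*\pm\varrho\delta_Nu_j$, the gradient equals $\varrho\delta_N(\pm Gu_j+\epsilon_j^\pm)$. If $\varrho$ and then $N$ are large, the errors $\epsilon_j^\pm$ are as small as we wish, with probability as close to one as we wish.

With $w=(x_N-x^*)/(\varrho\delta_N)$, monotonicity of the gradient gives
$$
\langle\pm Gu_j+\epsilon_j^\pm,\ w\mp u_j\rangle\le0\quad\text{for all }j .
$$
These inequalities bound $w$. Hence $x_N-x^*=O_{\mathbb P}(\delta_N)$.

*Step 2: smooth pieces.* For $\tau>0$, the maximizer in (1) is continuous in $v$. It is affine on each $R_F$, with derivative $\tau^{-1}\Pi_F$ for a matrix $\Pi_F$ independent of $\tau$. We have $\Pi_F=0$ for vertices and $\Pi_e=d_ed_e^\top/\beta_e$ for edges. An interior point of one region belongs to no other region.

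Call a tuple $\mathbf F=(F_i)$ *admissible* at $x$ if $h_i-T_ix\in R_{F_i}$ for all $i$. Let $\Lambda(x)$ be the Jacobian of $\xi\mapsto h(\xi)-T(\xi)x$, and put
$$
G_{\mathbf F}=C+\frac1{\lambda_N}\sum_iT_i^\top\Pi_{F_i}T_i,\qquad
J_{\mathbf F}=\frac1{\lambda_N}\sum_iT_i^\top\Pi_{F_i}\Lambda(x)\Lambda(x)^\top\Pi_{F_i}T_i .
$$
It suffices to prove that
$$
\max_{\mathbf F\text{ admissible at }x_N}\big(\|G_{\mathbf F}-G\|+\|J_{\mathbf F}-J\|\big)\to0\quad\text{in probability.} \tag{14}
$$
Indeed, $\Psi(\cdot,p')$ is then strongly convex near $x_N$ for $p'$ near $p$. So $S_N$ is single-valued and continuous near $p$. It is a selection of the finitely many smooth functions $S_{\mathbf F}$ defined implicitly by the pieces of the stationarity equation.

Its Lipschitz modulus therefore lies between the smallest and the largest of the norms $\|\nabla S_{\mathbf F}(p)\|$; see [17, Section 4.1]. Differentiation gives
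$$
\|\nabla S_{\mathbf F}(p)\|=\lambda_N^{-1/2}\|G_{\mathbf F}^{-1}J_{\mathbf F}G_{\mathbf F}^{-1}\|^{1/2}+O(N^{-1/2}).
$$
The remainder comes from $N^{-1}\sum_i\dot T_i^\top z_i$. It is $o(\lambda_N^{-1/2})$ because $\tau\to0$.

*Step 3: a fixed cube is likely to be good.* Fix $\varrho$ and $\varepsilon\in(0,1)$. Cover the ball of radius $\varrho\delta_N$ around $x^*$ in $x^*+U$ by cubes $Q$ of side $\varepsilon\tau$, with centres $x_Q$.

Call a scenario *steady* if $h-Tx$ stays in the interior of a single vertex or edge region for $x\in Q$. By Lemma 3.1, a scenario fails to be steady with conditional probability $O(\varepsilon\tau\|T\|+\tau^2)$. For all $x\in Q$ and all admissible $\mathbf F$, the matrix $G_{\mathbf F}$ differs from
$$
C+\frac1{\lambda_N}\sum_i\sum_e\mathbf 1\{h_i-T_ix_Q\in\operatorname{int}R_e\}\,T_i^\top\Pi_eT_i
$$
by at most a constant times $\lambda_N^{-1}\sum_{i\text{ not steady}}\|T_i\|^2$.

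The displayed matrix has mean $G+o(1)$, and the error bound has mean $O(\varepsilon)+o(1)$. Both have variances $O(1/\lambda_N)$. The same argument applies to $J_{\mathbf F}$, with limit $J$.

Call $Q$ *good* if $\|G_{\mathbf F}-G\|+\|J_{\mathbf F}-J\|\le K\varepsilon$ for all $x\in Q$ and all admissible $\mathbf F$, and *bad* otherwise. For a suitable $K$ independent of $\varepsilon$ and $\varrho$, Chebyshev's inequality gives $\max_Q\mathbb P(Q\text{ is bad})\to0$.

*Step 4: the solution avoids bad cubes.* If $\tau\ge N^{-1/2}$, the number of cubes is bounded and a union bound suffices. Otherwise there are $O((\sqrt N/\lambda_N)^\ell)$ cubes.

As before, let $\Omega_Q$ be the set of scenarios that stay in the interior of a single vertex region on $Q$. Put
$$
\Theta_Q=\sum_{i:\ \xi^i\notin\Omega_Q}(1+\|T_i\|).
$$
Every moment of $(1+\|T\|)\mathbf 1\{\xi\notin\Omega_Q\}$ is $O(\tau)$. Hence $\mathbb E\Theta_Q^{2\ell}=O(\lambda_N^{2\ell})$.

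Condition on the indices and values of the scenarios outside $\Omega_Q$. They determine whether $Q$ is good. If $Q$ contains a minimizer, the sum of $T_i^\top z_i$ over the remaining scenarios lies within $O(\lambda_N+\Theta_Q)$ of $N(c+Cx_Q)$. By the first part of Lemma 5.1, this has conditional probability
$$
O\big(N^{-\ell/2}(\lambda_N+\Theta_Q)^\ell\big)
$$
when $\Theta_Q\le N/2$. The same bound is trivial when $\Theta_Q>N/2$. The Cauchy–Schwarz inequality now gives
$$
\mathbb P(Q\text{ is bad and contains a minimizer})=O\big((\lambda_N/\sqrt N)^\ell\big)\,\mathbb P(Q\text{ is bad})^{1/2}.
$$
The sum over all cubes tends to zero. Since $\varrho$ and $\varepsilon$ were arbitrary, (14) follows. □

The two theorems together identify the regularization needed for a vanishing condition number.

**Corollary 5.1.** *Assume (A1)–(A4) and $\tau_N\to0$. For every $t>0$,*
$$
\limsup_N\mathbb P(\kappa_N\ge t)\le\frac{\nu(b^2)\operatorname{tr}G^{-1}}{t^2}.
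$$
*If $J\ne0$, then $\kappa_N\to0$ in probability if and only if $N\tau_N\to\infty$.*

*Proof.* Both theorems hold along subsequences, so we may assume that $N\tau_N\to\lambda\in[0,\infty]$. If $\lambda=\infty$, then $\kappa_N\to0$ in probability. If $\lambda<\infty$, the tail bound follows from Theorem 5.1 and Proposition 4.2.

Suppose that $\lambda<\infty$ and $J\neq0$. The determinantal part of $\Xi^\lambda$ has intensity $\langle a,G^{-1}a\rangle\nu$. With positive probability, it therefore contains a mark with $a\ne0$ and $b\ne0$. The corresponding column of $D_\lambda$ is nonzero, so $\kappa_N$ does not tend to zero. □

### 5.3 Application to simple recourse

**A constant technology matrix.** Consider the setting of [8, Section 5.2] with $T=B=I$, $h(\xi)=\xi$, $C=\sigma I$ and $Z=[-q^-,q^+]$, where $q^\pm>0$. We allow $\sigma=0$ and $\tau=0$. Assume (A1)–(A4), and let $x^*$ be interior to $X$. Put
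$$
\vartheta_j=(q_j^++q_j^-)\,\rho_j(x_j^*),
$$
where $\rho_j$ is the $j$th marginal density of $\xi$. Then $G=\operatorname{diag}(\sigma+\vartheta_j)$.

Let $n_j$ count the marks of $\Xi^\lambda$ whose edge is parallel to the $j$th axis. By (7), the $n_j$ are independent, even when the components of $\xi$ are not. Each is a sum of two independent variables:
$$
n_j\sim\operatorname{Bernoulli}\Big(\frac{\vartheta_j}{\sigma+\vartheta_j}\Big)+\operatorname{Poisson}(\lambda\vartheta_j).
$$
With the convention $0/0=0$, the two theorems give
$$
\kappa_N\xrightarrow{\ d\ }\max_j\frac{\sqrt{n_j}}{\lambda\sigma+n_j}\quad(N\tau_N\to\lambda<\infty),
$$
$$
\sqrt{N\tau_N}\,\kappa_N\xrightarrow{\ \mathbb P\ }\max_j\frac{\sqrt{\vartheta_j}}{\sigma+\vartheta_j}\quad(N\tau_N\to\infty).
$$
For comparison, at a regular solution with $n\geq1$ critical scenarios, the estimate of [8, Theorem 5.2] is $n/(\lambda_N\sigma-n)$. It is available only when $\lambda_N\sigma>n$.

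**A Gaussian technology matrix.** Let $k=1$, $Z=[-1,1]$, $X=\mathbb R^m$, $c=0$, $C=0$ and $\tau=0$, and let $\xi=(h,T)$ be standard Gaussian. This is a regression model of the type studied in [10], and $x^*=0$. Assumption (A4) holds: an edge of minimizers would force a signed sum of $N-m+1$ rows $T_i$ into the span of the other $m-1$ rows, which has probability zero.

By (6), the matrix of the $m$ critical rows has a limiting density proportional to its squared determinant times the Gaussian density. Its Gram matrix is therefore Wishart with $m+2$ degrees of freedom. Consequently, $\kappa_N$ converges in law to the reciprocal of the smallest singular value of an $(m+2)\times m$ standard Gaussian matrix.

By the Wishart eigenvalue density [7], this law has a tail of order $t^{-3}$, whereas $m$ independently chosen scenarios would give a tail of order $t^{-1}$. Thus no deterministic bound on $\kappa_N$ holds with probability tending to one. The limit nevertheless has a finite second moment, because optimization favours well-conditioned bases.

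## Appendix

*Proof of Lemma 5.1.* We follow the Fourier argument of [2, Chapter 10] and [20]. The case $\ell=0$ is trivial. Otherwise, by the structure theorem for closed subgroups of Euclidean space, we may assume that $y_0=0$ and $\Gamma=\mathbb Z^j\times\mathbb R^{\ell-j}$. Then $\gamma$ is counting measure times Lebesgue measure. Moving $y_N$ by a bounded amount, we may also assume that $y_N\in\Gamma$. Write $n=n_N$ and $\mathcal T=[-\pi,\pi]^j\times\mathbb R^{\ell-j}$.

By the definition of $\Gamma$, the characteristic function of $Y$ has modulus less than one on $\mathcal T\setminus\{0\}$. On each compact subset of $\mathcal T$, we therefore have
$$
|\hat\mu_N(\alpha)|\le e^{-c_0\|\alpha\|^2}
$$
for some $c_0>0$ and all large $N$. Near zero, this follows from Taylor's formula, the moment bound and the convergence of the covariances to $\Sigma$. Elsewhere it follows from locally uniform convergence of characteristic functions.

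Let $F$ be integrable on $\Gamma$ and of the form $F(y)=\int_{\mathcal T}e^{i\langle\alpha,y\rangle}\hat F(\alpha)\,d\alpha$, with $\hat F$ continuous and compactly supported in $\mathcal T$. Then
$$
n^{\ell/2}\,\mathbb EF(\Upsilon_N-y_N)=\int_{\sqrt n\,\mathcal T}\hat F(\alpha/\sqrt n)\,\hat\mu_N(\alpha/\sqrt n)^n\,e^{-i\langle\alpha,y_N\rangle/\sqrt n}\,d\alpha . \tag{15}
$$
This is bounded uniformly over all $y_N\in\Gamma$.

There is a strictly positive function $F_0$ of this kind. It is a product of factors $e^{-|y|}$ in the discrete coordinates and, in each continuous coordinate, a sum of two Fejér kernels without common zeros. Applying (15) to $F_0$ and covering a ball by unit balls proves the first assertion.

For the second, pass to a subsequence along which $w_N\to w$. By dominated convergence, (15) tends to $\varphi(w)\int F\,d\gamma$. Apply this to the products of $F_0$ with characters. Lévy's continuity theorem then shows that $n^{\ell/2}$ times the law of $\Upsilon_N-y_N$ converges vaguely to $\varphi(w)\gamma$.

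A fixed ball meets only finitely many slices $\{l\}\times\mathbb R^{\ell-j}$. On each slice, the convergence is uniform over convex Borel subsets of the ball. This follows from Ranga Rao's theorem [14] that weak convergence to an absolutely continuous measure is uniform over convex sets. □
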